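\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\grad}{\mathtt{grad}\,}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Sharp Sample Size Thresholds for the Directional Mean Shift Algorithm in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations the directional mean shift algorithm needs when the dimension $q$ of the sphere grows. Over a nonparametric class of densities there are three sharp thresholds for $\log n$, each an explicit function of the dimension and the bandwidth alone. Below the first, no estimator can locate the modes of the smoothed density; above it, mean shift with a clipped kernel does. The second governs the von Mises kernel started outside the sample. Below it the iteration lands on the nearest observation in two steps, and above it the iteration follows well-conditioned population paths, even when the density estimator has $n$ spurious modes. The third governs the usual practice of starting at the data. Below it every observation forms its own cluster, and this is where the rule-of-thumb bandwidth puts the algorithm. For symmetric von Mises--Fisher mixtures with concentration of order $\sqrt q$, clipping or leaving one point out attains the Bayes error from $q^{1+\epsilon}$ observations. At the same bandwidths, the standard algorithm needs $\exp(c\sqrt q)$.
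\end{abstract}

\section{Introduction}

Observations on the unit sphere $\Omega_q\subset\mathbb R^{q+1}$ arise as directions in physical space, where $q\le2$, and as normalized feature vectors, where $q$ can be in the hundreds. The directional mean shift algorithm clusters them by moving each point uphill on a kernel density estimator (KDE) and grouping the points that reach the same mode. Zhang and Chen (2021) built its learning theory for fixed $q$. They proved uniform consistency of the KDE and its derivatives, and deduced consistency of the modes and local linear convergence.

One of their simulations lies outside that theory. For a mixture of four von Mises--Fisher (vMF) distributions with orthogonal means, the misclassification rate climbs toward one as $q$ goes from 3 to 12. They name two causes, an untuned bandwidth and the curse of dimensionality. This raises three questions. How many observations does the algorithm need in dimension $q$? What does it do with fewer? How much of the cost is unavoidable? We answer these questions to first order in $\log n$, for sample sizes ranging from linear to exponential in $q$.

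\medskip\noindent\textbf{\emph{Notation.}} Limits are taken as $q\to\infty$, and ``w.h.p.'' means with probability tending to one. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $[v]=v/|v|$, and $\sigma$ for the uniform probability on $\Omega_q$. The value $[0]$ is fixed arbitrarily. Maps on $\Omega_q$ are extended through $y\mapsto[y]$. Their Jacobians are denoted by $\nabla$, and $C^k$ norms are suprema over $\Omega_q$ of operator norms. Positive constants $c,C$ do not depend on $q$ and may change between lines. We say that $n$ is \emph{above} $\ell$ if $\liminf(\log n)/\ell>1$, and \emph{below} $\ell$ if $\limsup(\log n)/\ell<1$.

\medskip\noindent\textbf{\emph{Main results.}} For a bandwidth $h$, let $\rho\in(0,1)$ solve $q\rho/(1-\rho^2)=h^{-2}$, and put $D=-\frac q2\log(1-\rho^2)$. The thresholds are
\begin{equation}\label{thr}
\ell_0=D+\log q,\qquad \ell_1=\big(\sqrt D+\sqrt{\log q}\big)^2,\qquad \ell_2=D+\frac{q\rho}{1+\rho}.
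\end{equation}
\begin{enumerate}
\item The minimax threshold for locating modes at bandwidth $h$ is $\ell_0$. Mean shift with a clipped kernel attains it (Theorem~\ref{T0}).
\item The von Mises KDE is uniformly close to its expectation above $\ell_2$. Below $\ell_2$, mode clustering returns $n$ singletons, as it does with the rule-of-thumb bandwidth (Theorem~\ref{T2} and Corollary~\ref{ROT}).
\item Started outside the sample, the von Mises iteration switches at $\ell_1$ from nearest neighbor search to population mean shift (Theorem~\ref{T1}).
\item For the family of mixtures in the simulation above, each version of the algorithm reproduces the Bayes classifier above its own threshold, provided that $h$ is smaller than an explicit critical value (Theorem~\ref{Tmix}).
\end{enumerate}

\noindent\textbf{\emph{Related work.}} The directional algorithm goes back to Oba et al.\ (2005). The statistical guarantees of Azizyan et al.\ (2015), Arias-Castro et al.\ (2016), Chen et al.\ (2016) and Zhang and Chen (2021) rest on uniform convergence of the KDE. That route cannot reach the range between $\ell_1$ and $\ell_2$, where uniform convergence is false.

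The closest work comes from statistical physics. Biroli and M\'ezard (2024) study a Euclidean KDE at one fixed point when $\log n$ is proportional to the dimension. They find a condensation transition as in the random energy model of Derrida (1981). Its analogue here is $\log n=D$, which is also the sample size that Chatterjee and Diaconis (2018) identify for importance sampling. Without its normalization, our iteration is the modern Hopfield update of Ramsauer et al.\ (2021). For uniform data, Lucibello and M\'ezard (2024) derived the threshold at which an observation stops being an attractor. It equals $\ell_2$, so that formula is theirs. They note that following a trajectory in time is beyond their method. Iatropoulos et al.\ (2022) observe that the basins become Voronoi cells in the limit $h\to0$, and Balasubramanian and Shi (2026) treat the storage of observations by Epanechnikov kernels on manifolds. To our knowledge, the thresholds $\ell_0$ and $\ell_1$, the description of whole trajectories on both sides of $\ell_1$, and the clustering theorem are new.

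Several tools are borrowed. Clipping is familiar from importance sampling (Ionides, 2008), and deleting self-weights from graph Laplacians (El Karoui and Wu, 2016). Our leave-one-out paths follow Ma et al.\ (2020). The symmetrized path in Appendix~\ref{Amix} adapts the random-sign sequences of Chen et al.\ (2019).

\medskip\noindent\textbf{\emph{Outline.}} Sections~\ref{S2} and~\ref{S3} introduce the population iteration and three versions of the algorithm. Section~\ref{S4} gives the statistical theory, Section~\ref{S5} the behavior of individual paths, and Section~\ref{S6} the application to clustering. The proofs are in Appendix~\ref{App}.

\section{Preliminaries}\label{S2}

\subsection{The Directional KDE and Its Population Version}

Let $X,X_1,\dots,X_n$ be independent with density $f$ relative to $\sigma$, and let $\kappa=h^{-2}$. With the von Mises kernel $L(r)=e^{-r}$, the KDE is $\hat f_h(y)\propto\sum_ie^{\kappa y^TX_i}$. A mean shift step sends $y$ to $[\sum_iX_ie^{\kappa y^TX_i}]$. Define
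\[
I(t)=-\frac q2\log(1-t^2),\qquad \Lambda=\max_t\{\kappa t-I(t)\},\qquad \psi_0(t)=e^{\kappa t-\Lambda}.
\]
The maximum is attained at $t=\rho$, so that $D=I(\rho)$ and $\ell_2=\kappa-\Lambda$. Put
\[
F(y)=\E\,\psi_0(y^TX),\qquad m(y)=\sqrt q\;\E\{X\psi_0(y^TX)\},\qquad M(y)=[m(y)].
\]
Then $F$ is proportional to the smoothed density $f_h=\E\hat f_h$. The \emph{population path} from $y_0$ is the sequence $y_{s+1}=M(y_s)$.

\subsection{Orders of the Thresholds}

A cap $\{x:y^Tx\ge t\}$ has measure roughly $e^{-I(t)}$. The kernel centered at $y$ puts its mass near the parallel $y^Tx=\rho$, and about $e^D$ observations are needed to reach that parallel. The following table gives first-order values of \eqref{thr}, with $b$ fixed.
\begin{center}
\begin{tabular}{l|ccc}
Bandwidth & $\ell_0$ & $\ell_1$ & $\ell_2$\\\hline
$\kappa=b\sqrt q$ & $\log q$ & $\log q$ & $b\sqrt q$\\
$\kappa=b\sqrt{2q\log q}$ & $(1+b^2)\log q$ & $(1+b)^2\log q$ & $b\sqrt{2q\log q}$\\
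$\kappa=bq$ & $D\asymp q$ & $D$ & $D+q\rho/(1+\rho)$
\end{tabular}
\end{center}

\section{Three Versions of the Directional Mean Shift Algorithm}\label{S3}

Let $\chi(u)=u$ for $u\le0$ and $\chi(u)=\tanh u$ for $u>0$. For a clipping level $\bar t\in(0,1]$, put $W=\psi_0(\bar t)$ and $\psi(t)=W\exp\chi(\kappa(t-\bar t))$. Define
\[
\tilde F(y)=\frac1n\sum_{i=1}^n\psi(y^TX_i),\qquad \tilde m(y)=\frac{\sqrt q}n\sum_{i=1}^nX_i\psi(y^TX_i),\qquad \tilde M(y)=[\tilde m(y)].
\]
We have $\psi=\psi_0$ on $[-1,\bar t\,]$, so $\bar t=1$ gives the von Mises kernel. In general, $\tilde M$ is the mean shift step for the convex decreasing kernel $L(r)=\int_r^\infty\exp\chi(\kappa(1-\bar t)-u)\,du$. The ascending property of Zhang and Chen (2021, Theorem 8) therefore applies to it.

To cluster $X_i$, one iterates from $X_i$ in one of the following ways.
\begin{itemize}
\item \textbf{(V0) Clipped.} Use the level $\bar t$ given by $I(\bar t)=\frac12\{D+\log(n/q)\}$.
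\item \textbf{(V1) Leave-one-out.} Use the von Mises kernel, with $X_i$ deleted from the sample.
\item \textbf{(V2) Standard.} Use the von Mises kernel and the whole sample.
\end{itemize}
All three cost $O(nq)$ operations per step, and none has a tuning parameter besides $h$.

\section{Statistical Learning Theory in High Dimensions}\label{S4}

\subsection{Assumptions}

Fix a constant $B\ge1$.
\begin{itemize}
\item \textbf{(A1)} $q\le n\le e^{Bq}$ and $\sqrt q/B\le\kappa\le Bq$.
\item \textbf{(A2)} $\log f$ is $\nu$-Lipschitz in the geodesic distance, where $\nu^2=o(q\log n)$.
\end{itemize}
Condition (A2) imposes no parametric form. It holds for every mixture, finite or not, of vMF densities with concentrations at most $\nu$. It always allows $\nu\asymp\sqrt q$, the scale at which orthogonal components become distinguishable. When $\log n\asymp q$, it allows any $\nu=o(q)$.

Following a path requires that path to be well conditioned. Let $T\le\infty$ and $A_s=\nabla M(y_s)$.
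\begin{itemize}
\item \textbf{(R)} There is $1\le\Gamma=n^{o(1)}$ such that, for all $0\le r\le s<T$,
\[
|m(y_s)|\ge1/\Gamma,\qquad \|A_s\cdots A_r\|\le\Gamma e^{-(s-r)/\Gamma},\qquad |y_{s+1}-y_s|\le\Gamma e^{-s/\Gamma}.
\]
\end{itemize}
In each dimension, a path converging to a nondegenerate mode of $f_h$ satisfies these inequalities with $T=\infty$ and some finite $\Gamma$. Condition (R) only limits the growth of $\Gamma$, and any polynomial in $q$ is allowed when $\log n\gg\log q$. If $T$ is fixed, $\kappa\ge2\nu$ and $D\le\log n$, then (R) holds for \emph{every} path, by Lemma~\ref{marg}(c).

We say that iterates $\hat y_s$ with $\hat y_0=y_0$ \emph{track} the population path if $\sup_{s\le T}|\hat y_s-y_s|\le n^{-c}$. When $T=\infty$, we also require them to converge linearly to a nondegenerate mode of the KDE in use.

\subsection{The Minimax Threshold}

\begin{theorem}\label{T0}
Assume (A1).

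(a) If (A2) holds and $n$ is above $\ell_0$, then w.h.p.\ the clipped estimator of (V0) satisfies
\begin{equation}\label{unif}
\|\tilde F-F\|_{C^0}+\|\tilde m-m\|_{C^1}\le n^{-c}.
\end{equation}
On this event, its iterates track all population paths that satisfy (R) with a given $\Gamma$.

(b) If $n$ is below $\ell_0$, there are a point $y_0$ and a finite family $\mathcal F$ of densities with the following properties. Each has $\nu=O(\sqrt q)$, and its path from $y_0$ satisfies the inequalities in (R) with $T=\infty$ and $\Gamma=e^{o(\ell_0)}$. The limits $y_\infty(f)$ of these paths satisfy
\[
\inf_{\hat y}\max_{f\in\mathcal F}\P_f\big(|\hat y-y_\infty(f)|\ge c\big)\to1,
\]
where the infimum is over all estimators.
\end{theorem}

In (a), both $F$ and $1/F$ are at most $n^{o(1)}$. Hence \eqref{unif} controls the estimator, its gradient and its Hessian in relative terms.

\begin{remark}
The target is $f_h$ because the modes of $f$ itself are out of reach under (A2). The densities in (b) have well separated global maximizers. Taking $\rho$ fixed with $I(\rho)\ge2Bq$, the same proof shows that these maximizers cannot be estimated from $e^{Bq}$ observations, even with $\nu=O(1)$.
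\end{remark}

\subsection{The von Mises Kernel and the Rule of Thumb}

\begin{theorem}\label{T2}
Assume (A1) and (A2), and use the von Mises kernel.

(a) If $n$ is above $\ell_2$, the conclusions of Theorem~\ref{T0}(a) hold.

(b) If $n$ is below $\ell_2$, there is a constant $r>0$ such that the following holds w.h.p., for $h$ and all smaller bandwidths. For every $i$, the KDE has a mode within $e^{-r\kappa}$ of $X_i$ that attracts the whole cap $\{y:|y-X_i|\le r\}$. These modes are distinct, so (V2) returns $n$ singleton clusters.
\end{theorem}

Zhang and Chen (2021) select the bandwidth by the rule of Garc\'ia-Portugu\'es (2013),
\[
h_{\rm ROT}^{q+4}=\frac{4\sqrt\pi\,\mathcal I_{\frac{q-1}2}(\hat\nu)^2}{n\,\hat\nu^{\frac{q+1}2}\big\{2q\,\mathcal I_{\frac{q+1}2}(2\hat\nu)+(q+2)\hat\nu\,\mathcal I_{\frac{q+3}2}(2\hat\nu)\big\}},\qquad \hat\nu=\frac{\bar R(q+1-\bar R^2)}{1-\bar R^2}.
\]
Here $\mathcal I_\alpha$ is the modified Bessel function and $\bar R=|n^{-1}\sum_iX_i|$.

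\begin{corollary}\label{ROT}
Assume (A2) and $q\le n\le e^{Bq}$. W.h.p., either $\bar R<q^{-B}$, or (V2) with bandwidth $h_{\rm ROT}$ returns $n$ singleton clusters.
\end{corollary}

The exception concerns nearly centered samples, for which the reference vMF fit degenerates. Otherwise, no exponential amount of data repairs the rule, because it shrinks $h$ too quickly as $n$ grows. Singletons give a misclassification rate tending to one, in line with the simulation.

\section{Computational Learning Theory in High Dimensions}\label{S5}

Below $\ell_2$, the von Mises KDE has a spurious mode beside every observation. The next theorem determines when a path started elsewhere falls into one of them.

\begin{theorem}\label{T1}
Assume (A1) and (A2). Let $\hat y_s$ be the von Mises iterates from a point $y_0$ that does not depend on the data.

(a) Suppose that $n$ is above $\ell_1$ and the population path from $y_0$ satisfies (R). Then w.h.p.\ the iterates track it, and up to time $T$ they stay at distance at least $c$ from every observation.

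(b) Suppose that $n$ is below $\ell_1$, and let $X_*$ be the observation nearest to $y_0$. Then $\sup_{s\ge2}|\hat y_s-X_*|\to0$ in probability, and w.h.p.\ the iterates converge to the mode beside $X_*$.
\end{theorem}

Part (b) needs no stability condition. Averaged over $y_0$, it says that the basins of attraction are the Voronoi cells of the sample, up to a set of vanishing probability.

The form of $\ell_1$ can be understood as follows. Suppose that the nearest neighbor carries a fraction $w$ of the kernel weight. One step then multiplies its weight by a factor whose logarithm is of order $qw$, as long as that step is accurate. The feedback becomes decisive at $w\approx1/q$, long before the neighbor dominates the sum. This produces the term $2\sqrt{D\log q}$, which does not appear in an analysis of the KDE at a single point.

\section{Mode Clustering of von Mises--Fisher Mixtures}\label{S6}

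Fix $K\ge2$, let $\mu_1,\dots,\mu_K$ be orthonormal, and let
\begin{equation}\label{mix}
f(x)\propto\sum_{j=1}^Ke^{\nu\mu_j^Tx},\qquad \nu\le B\sqrt q.
\end{equation}
The Bayes classifier for the component label is $j(x)=\arg\max_j\mu_j^Tx$. Put $\xi_0=[\sum_j\mu_j]$. A typical observation is within $O_P(q^{-1/2})$ of the stable manifold of $\xi_0$. When $\xi_0$ is a saddle, its path is therefore too poorly conditioned for the preceding theorems to apply at polynomial sample sizes. The same thresholds nevertheless suffice.

\begin{theorem}\label{Tmix}
Assume (A1), \eqref{mix} and $\nu\rho\to\theta\in(0,\infty)$. Let $k\in\{0,1,2\}$, let $n$ be above $\ell_k$, and run (V$k$).

(a) If $\theta>\sqrt K$, there are unit vectors $\xi_1,\dots,\xi_K$, at mutual distances at least $c$, such that the iterates from $X_i$ converge to within $o(1)$ of $\xi_{j(X_i)}$ for all but $o_P(n)$ indices $i$.

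(b) If $\theta<\sqrt K$, they converge to within $o(1)$ of $\xi_0$ for all but $o_P(n)$ indices $i$.
\end{theorem}

If $\nu=\Delta\sqrt q$ with $\Delta$ fixed, then $D=O(1)$. Thus (V0) and (V1) attain the Bayes error from $q^{1+\epsilon}$ observations, without knowing $K$ or the $\mu_j$. At every bandwidth with $\theta>\sqrt K$, version (V2) returns singletons as long as $\log n\le(1-\epsilon)\sqrt{Kq}/\Delta$.

The exponent in $q^{1+\epsilon}$ is optimal for locating the $\xi_j$. Indeed, they determine $\xi_0=[\sum_j\xi_j]$, which ranges over a packing of $e^{cq}$ directions as the frame varies. The Kullback--Leibler divergence of \eqref{mix} from $\sigma$ is at most $\nu^2/q$, so Fano's inequality excludes $n=o(q)$.

The simulation of Zhang and Chen (2021) has $K=4$ and $\nu=10$, so the critical value is $\rho=0.2$. Just beyond it, $\ell_0\sim\ell_1\approx0.0204\,q$ and $\ell_2\approx0.187\,q$. In this example, the weight that each point gives to itself multiplies the asymptotic exponent by about nine.

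\section{Conclusion}

The cost of dimension in directional mean shift has two parts. A sample size of about $qe^D$ is unavoidable in the worst case. The rest comes from the influence of single observations under the von Mises kernel, and clipping removes it. Three questions remain.
\begin{itemize}
\item \textbf{Critical windows.} Our results are asymptotic and do not cover $\log n\sim\ell_k$ or $\theta=\sqrt K$.
\item \textbf{Strong structure.} Condition (A2) excludes data concentrated near a low-dimensional set. There the thresholds should depend on $f$.
\item \textbf{Asymmetric mixtures.} Theorem~\ref{Tmix} uses permutation symmetry to pass a saddle. Theorems~\ref{T0}, \ref{T2} and~\ref{T1} apply to other mixtures, but do not identify their population partitions.
\end{itemize}

\appendix
\section{Proofs of Lemmas and Theorems}\label{App}

\subsection{Marginal Distributions}

Put $J(t)=I(t)-\kappa t+\Lambda\ge0$, with $J(1)=\infty$, and define $\tau>0$ by $I(\tau)=\log n$. By (A1),
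\[
\rho,\tau\le1-c,\qquad \kappa\asymp q\rho,\qquad D\asymp\kappa^2/q,\qquad \tau^2\asymp(\log n)/q,\qquad c\kappa\le\ell_2-D\le\ell_2\le\kappa.
\]
Since $\ell_1-D=o(\kappa)$, we have $\ell_1\le\ell_2$ for large $q$. From $I''\ge q/(1-t^2)^2$ we get $I(t)\ge qt^2/2$, $J(t)\ge q(t-\rho)^2/2$ and $2II''\ge(I')^2$. The last inequality says that $\sqrt I$ is convex on $[0,1)$. Hence $\kappa(t-\rho)\le2\sqrt D(\sqrt{I(t)}-\sqrt D)$, which gives
\begin{equation}\label{J}
J(t)\ge\big(\sqrt{I(t)}-\sqrt D\big)^2,\qquad 0\le t<1.
\end{equation}

\begin{lemma}\label{marg}
Assume (A1) and (A2). The following hold uniformly in $y,v\in\Omega_q$, with error terms that depend on $f$ only through $\nu$.

(a) The density of $v^TX$ is $\varphi(t)=\sqrt q\exp\{-I(t)+o(1)(I(t)+\log n)\}$, uniformly in $t$. For $0\le t<1$,
\begin{equation}\label{tail}
\P(|v^TX|\ge t)\le n^{o(1)}e^{-(1-o(1))I(t)}\le n^{o(1)}e^{-qt^2/4}.
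\end{equation}

(b) $F(y)=e^{o(D+\log n)}$, and $\E\{\psi_0(y^TX);\,J(y^TX)\ge u\}\le e^{-u/2+o(D+\log n)}$ for $u\ge0$.

(c) Let $D\le\log n$ and $z=\sqrt q\,v^TX$. Then
\begin{equation}\label{mom}
\E\,\psi_0(y^TX)^2\le n^C,\qquad \E\{\psi_0(y^TX)e^{z^2/\log n}\}\le n^{o(1)},\qquad \|m\|_{C^2}\le n^{o(1)}.
\end{equation}
If also $\kappa\ge2\nu$, then $|m(y)|\ge n^{-o(1)}$.
\end{lemma}

\begin{proof}
(a) We have $\varphi(t)=c_q(1-t^2)^{q/2-1}g(t)$, where $c_q\asymp\sqrt q$ and $g(t)$ is the mean of $f$ on the parallel $v^Tx=t$. Moving along meridians shows that $\log g$ is $\nu$-Lipschitz in $\arcsin t$. Hence $|\log g(t)-\log g(0)|\le2\nu|t|$. Since $\int e^{2\nu|v^Tx|}d\sigma\le2e^{2\nu^2/q}$, normalization and Jensen's inequality give $|\log g(0)|\le\log2+2\nu^2/q=o(\log n)$. Also $\nu|t|\le(2\nu^2I(t)/q)^{1/2}=o(I(t)+\log n)$. This proves the formula for $\varphi$. For \eqref{tail}, integrate it using $I(u)\ge I(t)+q(u-t)^2/2$ for $u\ge t$.

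(b) Since $\kappa t\le I(t)/2+\kappa^2/q$, we have $I\le2J+CD$. Therefore
\[
\psi_0(t)\varphi(t)=\sqrt q\exp\{-J(t)+o(1)(J(t)+D+\log n)\}.
\]
The upper bounds follow from $\int\sqrt q\,e^{-J/4}\le C$. The lower bound on $F$ follows because $J\le C$ on $[\rho,\rho+q^{-1/2}]$.

(c) The first bound follows from (a) and $2\kappa t\le I(t)/2+4\kappa^2/q$. For the second, the event $z^2\le A\log n$ contributes at most $e^AF(y)$. On its complement, $e^{2z^2/\log n}\le n^{-A/16}e^{z^2/8}$ for large $n$, and $\E e^{z^2/8}\le n^{o(1)}$ by \eqref{tail}. By Cauchy--Schwarz, the complement contributes at most one if $A$ is a large constant. The $k$th derivative of $m$ is bounded by $C(\kappa/\sqrt q)^k\sup_v\E\{\psi_0(y^TX)(1+|z|)^{k+1}\}$. As $\kappa^2/q\le C\log n$, the third bound follows.

Finally, let $\E_y$ refer to the law of $t=y^TX$ with density $\psi_0\varphi/F(y)$. Integrating the derivative of $(1-t^2)^{q/2}g(t)e^{\kappa t}$ gives
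\[
q\,\E_yt=\E_y\{(1-t^2)(\kappa+g'/g)\}\ge\kappa\,\E_y(1-t^2)-\nu=\kappa(1-\rho^2+o(1))-\nu,
\]
where the last step uses (b). The right side is at least $c\kappa$: use $\kappa\ge2\nu$ if $\rho\le1/2$, and $\nu=o(q)$ otherwise. Hence $y^Tm(y)=\sqrt qF(y)\E_yt\ge n^{-o(1)}$.
\end{proof}

\subsection{Concentration and Stability}

Let $\tilde m^{(i)}$ be $\tilde m$ without its $i$th summand, and let $\tilde M^{(i)}=[\tilde m^{(i)}]$.

\begin{proposition}\label{conc}
Assume (A1), (A2) and $D\le\log n$. Suppose that $\bar t\in(\rho,1]$ and, for a constant $a\in(0,1)$,
\begin{equation}\label{level}
J(\bar t)\ge a\log n,\qquad W\le n^{1-a}/q.
\end{equation}
Then $\|\tilde m-\tilde m^{(i)}\|_{C^0}\le en^{-a}/\sqrt q$. W.h.p., $\|\tilde F-F\|_{C^0}$, $\|\tilde m-m\|_{C^1}$ and $\max_i\|\tilde m^{(i)}-m\|_{C^1}$ are all at most $n^{-a/5}$.
\end{proposition}

\begin{proof}
We have $0\le\psi\le\min(\psi_0,eW)$, $0\le\psi'\le\kappa\psi$ and $|\psi''|\le C\kappa^2\psi$. So one summand of $\tilde m$ has norm at most $en^{-a}/\sqrt q$ and Jacobian of norm at most $n^{-a+o(1)}$.

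Before composition with $y\mapsto[y]$, the Jacobian of $\tilde m$ is symmetric, and $\kappa/\sqrt q=n^{o(1)}$. It therefore suffices to control, uniformly in $(y,v)$, the sample means of
\[
Y=\psi(y^TX),\qquad Y=z\psi(y^TX),\qquad Y=z^2\psi'(y^TX)/\kappa,
\]
where $z=\sqrt q\,v^TX$. Replacing $\psi$ by $\psi_0$ changes $\E Y$ by at most $\E\{(1+z^2)\psi_0(y^TX);\,y^TX>\bar t\}$. This is at most $n^{-a/4+o(1)}$ by Cauchy--Schwarz and Lemma~\ref{marg}(b,c).

By \eqref{mom}, $\E|Y|^k\le R\,k!(\log n)^k(eW)^{k-1}$ for all $k\ge2$, with $R=n^{o(1)}$. Bernstein's inequality bounds the deviation of the sample mean by $C\log n\,(\sqrt{RWu/n}+Wu/n)$, with probability at least $1-2e^{-u}$. For $u=Cq\log n$ this bound is $n^{-a/2+o(1)}$. Each $Y$ is $n^4$-Lipschitz in $(y,v)$, so a union bound over an $n^{-6}$-net finishes the proof.
\end{proof}

We use three clipping levels. In each case $\epsilon>0$ is a small constant, and we recall that $W=e^{I(\bar t)-J(\bar t)}$.
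\begin{itemize}
\item \textbf{Level 0}, for $n$ above $\ell_0$. Here $\log(n/q)-D\ge\epsilon\log n$. The level in (V0) has $W\le e^{I(\bar t)}\le n^{1-\epsilon/2}/q$, and \eqref{J} gives $J(\bar t)\ge\epsilon^2(\log n)/16$.
\item \textbf{Level 1}, for $n$ above $\ell_1$. Here $\sqrt{\log n}-\sqrt D\ge\sqrt{\log q}+\epsilon\sqrt{\log n}$, so $J(\tau)\ge\log q+\epsilon^2\log n$ by \eqref{J}. Take $I(\bar t)=(1+\epsilon^2/2)\log n$. Then $J(\bar t)\ge J(\tau)$ and $W\le n^{1-\epsilon^2/2}/q$. Define also $\tau_1$ by $I(\tau_1)=(1+\epsilon^2/4)\log n$. Both $\tau_1-\tau$ and $\bar t-\tau_1$ are at least $c\tau\gg q^{-1/2}$.
\item \textbf{Level 2}, for $n$ above $\ell_2$. Take $\bar t=1$. Then $W=e^{\ell_2}\le n^{1-\epsilon}$ and $q=n^{o(1)}$.
\end{itemize}
Thus \eqref{level} holds in all three cases.

\begin{lemma}\label{stab}
Assume (A1), (A2), (R) and $D\le\log n$. Let $m_1,m_2$ be vector fields within $\delta=n^{-c}$ of $m$ in $C^1$, where $c<1$. Let $y_s^1,y_s^2$ be the paths of $[m_1],[m_2]$ from $y_0$. Then, for $s\le T$,
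\[
|y^1_s-y_s|\le n^{o(1)}\delta,\qquad |y^1_s-y^2_s|\le n^{o(1)}\|m_1-m_2\|_{C^0}.
\]
There is a deterministic $T_1=n^{o(1)}$ with $|y_s^1-y^1_{T_1}|\le1/n$ for $T_1\le s\le T$. If $T=\infty$, then $y_s^1$ converges linearly to a fixed point at which $\nabla[m_1]$ has spectral radius less than one.
\end{lemma}

\begin{proof}
On the ball of radius $\sqrt\delta$ about $y_s$, (R) and \eqref{mom} show that all three fields have norm at least $1/(2\Gamma)$. On that ball, the Jacobians of their normalizations are within $\epsilon_n=n^{o(1)}\sqrt\delta$ of $A_s$. A product of $k\ge0$ consecutive $A_s$ has norm at most $e\Gamma e^{-k/\Gamma}$. If $\|A_s'-A_s\|\le\epsilon_n$, expanding a product of $k$ consecutive $A'_s$ bounds its norm by
\begin{equation}\label{prod}
e\Gamma\big(e^{-1/\Gamma}+e\Gamma\epsilon_n\big)^k\le e\Gamma e^{-k/(2\Gamma)}.
\end{equation}
While both paths are in these balls, their difference obeys $d_{s+1}=A_s'd_s+r_s$. Here $A'_s$ is a mean of Jacobians along a segment and $|r_s|\le C\Gamma\|m_1-m_2\|_{C^0}$. Induction with $m_2=m$ proves the first bound and keeps the paths in the balls. The second bound follows.

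For $s\ge\Gamma\log n$, the segment from $y^1_s$ to $y^1_{s+1}$ also lies in the ball about $y_s$. The increments then obey the same recursion with $r_s=0$, and we may take $T_1=\lceil6\Gamma\log n\rceil$. If $T=\infty$, the Jacobian at the limit is an admissible $A'_s$ for all large $s$. By \eqref{prod}, its powers tend to zero.
\end{proof}

At a fixed point, the Riemannian Hessian of the KDE is a positive multiple of $\nabla\tilde M-\mathrm{Id}$ on the tangent space. Spectral radius less than one therefore implies a nondegenerate mode.

\subsection{Proof of Theorem~\ref{T0}}

\textbf{Statement (a)} follows from Proposition~\ref{conc} at Level 0 and Lemma~\ref{stab}.

\medskip\noindent\textbf{Statement (b).} Suppose $\log q\le\log n\le(1-\epsilon)\ell_0$. Then $D\asymp\ell_0\to\infty$. We apply Lemma~\ref{marg} with $n_0=\lceil e^{\ell_0}\rceil$ in place of $n$, so that $n_0^{o(1)}=e^{o(D)}$.

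Choose a small constant $\gamma>0$ and then a much smaller constant $r>0$. Let $y_0=e_1$. There are $e^{cq}$ unit vectors $\mu$ with $|\mu-e_1|=r$ and mutual distances at least $r/2$. For each of them, let $b_\mu(x)$ be the truncation of $(\mu-e_1)^Tx$ to the interval with endpoints $\pm(x_1-(1-2\gamma)\rho)_+$. Put
\[
f_\mu(x)\propto\exp\{(x_1+b_\mu(x))/\rho\}.
\]
Then $\nu\le2/\rho=O(\sqrt q)$, and $\kappa\ge2\nu$ because $\kappa\rho\asymp D$. The normalizing constants lie between $c$ and $C$. The sum $x_1+b_\mu(x)$ lies between $x_1$ and $\mu^Tx$, and its unique maximizer is $\mu$.

\emph{Population paths.} We have $x_1+b_\mu(x)=\mu^Tx$ on the set
\[
\mathcal S=\{x:x_1\ge(1-\gamma)\rho,\ |(\mu-e_1)^Tx|\le\gamma\rho\}.
\]
Let $|y-\mu|\le2r$. If $X\notin\mathcal S$, then
\[
y^TX\le(1-\gamma/2)\rho,\quad\text{or}\quad|(y-e_1)^TX|\ge\gamma\rho/2,\quad\text{or}\quad|(\mu-e_1)^TX|\ge\gamma\rho.
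\]
On the first event, $J(y^TX)\ge c\gamma^2D$. By \eqref{tail}, the other two have probability at most $e^{o(D)-c\gamma^2D/r^2}$. For small $r$, Lemma~\ref{marg}(b,c) and Cauchy--Schwarz give $\E\{\psi_0(y^TX);X\notin\mathcal S\}\le e^{-cD}$. The same holds under the vMF density proportional to $e^{\mu^Tx/\rho}$, whose population map is $y\mapsto[y+\eta\mu]$ with $\eta=1/(\kappa\rho)\asymp1/D$.

Another use of Cauchy--Schwarz and Lemma~\ref{marg}(c) shows that the two population maps are within $e^{-cD}=o(\eta)$ in $C^1$ on the cap $|y-\mu|\le2r$. The vMF map fixes $\mu$, and its Jacobian there has norm at most $1/|y+\eta\mu|\le1-c\eta$. Hence the map for $f_\mu$ sends the cap into itself and contracts it at rate $1-c\eta$. Its path from $e_1$ satisfies (R) with $\Gamma=e^{o(D)}$ and converges to $\mu+o(1)$.

\emph{Information.} Let $P_*$ have density proportional to $e^{x_1/\rho}$. The function $b_\mu$ vanishes off the cap $x_1>(1-2\gamma)\rho$. This cap has $P_*$-probability at most $e^{-(1-C\gamma)D}$, since $I((1-2\gamma)\rho)\ge D-2\gamma\kappa\rho$. Every fixed moment of $e^{|b_\mu|/\rho}$ under $P_*$ is bounded. H\"older's inequality gives
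\[
\mathrm{KL}(P_\mu\|P_*)\le\chi^2(P_\mu\|P_*)\le C\,\E_*(e^{b_\mu/\rho}-1)^2\le C_\gamma e^{-(1-\gamma)(1-C\gamma)D}.
\]
If $\gamma$ is small relative to $\epsilon$, then $n\,\mathrm{KL}(P_\mu\|P_*)=O(q^{1-\epsilon})$. By Fano's inequality, any rule for selecting $\mu$ among the $e^{cq}$ candidates has average error probability tending to one. The claim follows with $c=r/5$. \qed

\subsection{Proofs of Theorem~\ref{T2} and Corollary~\ref{ROT}}

\textbf{Statement (a)} follows from Proposition~\ref{conc} at Level 2 and Lemma~\ref{stab}.

\medskip\noindent\textbf{Statement (b).} For a small constant $r$ we have $I(1-8r)\ge3\log n$. By \eqref{tail}, w.h.p.\ $X_i^TX_j\le1-8r$ for all $i\ne j$. Given $X_i$, the variables
\[
e^{\kappa(X_i^TX_j-1+8r)}\mathbf 1\{X_i^TX_j\le1-8r\},\qquad j\ne i,
\]
are independent and lie in $[0,1]$. By Lemma~\ref{marg}(b), their total mean is at most $\exp\{\log n-\ell_2+8r\kappa+o(\kappa)\}$, which is at most one for small $r$. By Chernoff's bound, their sum exceeds $3\log n$ with probability $O(n^{-3})$. Since $\log n\le\kappa$, w.h.p.
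\[
\sum_{j\ne i}e^{\kappa(X_i^TX_j-1+4r)}\le1\qquad\text{for every }i.
\]
This inequality persists when $\kappa$ increases. The mean shift step is
\[
y\mapsto\Big[X_i+\sum_{j\ne i}X_je^{\kappa y^T(X_j-X_i)}\Big].
\]
For $|y-X_i|\le r$, the sum has norm at most $e^{-2r\kappa}$ and Jacobian of norm at most $2\kappa e^{-2r\kappa}$. So the step contracts this cap to a fixed point within $e^{-r\kappa}$ of $X_i$, which is a nondegenerate mode. These modes are distinct because $X_i^TX_j\le1-8r$. \qed

\medskip\noindent\textbf{Corollary~\ref{ROT}.} By \eqref{tail}, $|\E X|\to0$, so $\bar R\to0$ in probability. We may thus assume $q^{-B}\le\hat\nu=o(q)$. The Bessel series gives
\[
1\le\Gamma(\alpha+1)(2/x)^\alpha\mathcal I_\alpha(x)\le e^{x^2/(4\alpha+4)},
\]
with $\Gamma$ here the Gamma function. Stirling's formula then yields $h_{\rm ROT}^{q+4}=e^{o(q)}\{e/(2q)\}^{q/2}/n$. Hence $h_{\rm ROT}^{-2}=(2/e+o(1))\,qn^{2/q}$, which eventually exceeds $\kappa_0=0.7\,qn^{2/q}$.

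For any $\kappa$, we have $\ell_2/q-\frac12\log(\kappa/q)=\rho/(1+\rho)-\frac12\log\rho$. The right side decreases to $1/2$ as $\rho\uparrow1$. At $\kappa_0$ this gives $\ell_2\ge\log n+\frac q2\log(0.7e)$, so $n$ is below $\ell_2$. Apply Theorem~\ref{T2}(b) at $\kappa_0$, with a larger $B$. \qed

\subsection{Proof of Theorem~\ref{T1}}

\textbf{Statement (a).} Clip at Level 1, and let $\tilde y_s$ and $\tilde y_s^{(i)}$ be the paths of $\tilde M$ and $\tilde M^{(i)}$ from $y_0$. By Proposition~\ref{conc} and Lemma~\ref{stab}, w.h.p.\ $\tilde y_s$ tracks the population path and $\max_{i,s}|\tilde y_s-\tilde y_s^{(i)}|=o(q^{-1/2})$.

The point $\tilde y_s^{(i)}$ is independent of $X_i$. By \eqref{tail}, the probability that $X_i^T\tilde y_s^{(i)}>\tau_1$ for some $i$ and some $s\le T_1$ is at most $n^{-\epsilon^2/4+o(1)}$. After time $T_1$, the path stays within $1/n$ of $\tilde y_{T_1}$. So w.h.p.
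\[
\max_i\sup_{s\le T}X_i^T\tilde y_s\le\tau_1+o(q^{-1/2})<\bar t\le1-c.
\]
Clipping is therefore inactive along the path and near its limit. By induction, $\hat y_s=\tilde y_s$.

\medskip\noindent\textbf{Statement (b).} Since $\ell_1\le\ell_2$, Theorem~\ref{T2}(b) reduces the claim to $|\hat y_2-X_*|\to0$ in probability. Let $t_j=y_0^TX_j$, and let $w_j\propto e^{\kappa t_j}$ sum to one. Put $S=\sum_jw_jX_j$, so that $\hat y_1=[S]$. The vector $v_j=[S-w_jX_j]$ is independent of $X_j$.

By Lemma~\ref{marg}(a), there is $\tau'=(1+o(1))\tau$ such that w.h.p.\ $|t_j|\le\tau'$ and $|X_j^Tv_j|\le\tau'$ for all $j$. The same lemma gives $n\P(y_0^TX\ge(1-\gamma)\tau)\ge n^{\gamma/3}$ for each fixed $\gamma\in(0,1)$. Now relabel so that $t_1>t_2>\cdots$. Then $X_*=X_1$, and $t_j=(1+o_P(1))\tau$ uniformly in $j\le\log q$.

\medskip\noindent$\bullet$ \emph{Fact 1.} W.h.p., $|S|\le\tau'+\sqrt{2w_1}$ and, for all $j\ne1$,
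\begin{equation}\label{gap}
(X_1-X_j)^TS\ge w_1-w_2-C(\tau^2+\tau\sqrt{w_1}).
\end{equation}
Indeed, $X_j^TS=w_j+|S-w_jX_j|\,X_j^Tv_j$, so $|X_j^TS-w_j|\le\tau'(|S|+w_j)$. Averaging with the weights $w_j$ gives $|S|^2\le2w_1+\tau'|S|$. Both assertions follow.

\medskip\noindent$\bullet$ \emph{Fact 2.} There are arrival times $E_1<E_2<\cdots$ of a unit Poisson process such that w.h.p.
\begin{equation}\label{pois}
w_j/w_1\le(E_1/E_j)^\beta\ \text{ for all }j,\qquad \beta=(1+o(1))\,I'(\rho)/I'(\tau).
\end{equation}
To see this, note that the density of $y_0^TX$ satisfies
\[
-(\log\varphi)'(t)\le\frac{(q-2)t}{1-t^2}+\frac{\nu}{\sqrt{1-t^2}}.
\]
The right side is negative for $t<-1/2$. Since $\nu=o(q\tau)$, it is at most $(1+o(1))I'(\tau)$ for all $t\le\tau'+q^{-1/2}$. Integrate $\varphi$ over $[t,t+q^{-1/2}]$ and use $I'(\tau)\gg\sqrt q$. This shows that the hazard rate of $y_0^TX$ is at most $(1+o(1))I'(\tau)$ on $(-1,\tau']$. The values $U_j$ of its survival function at the $t_j$ therefore satisfy $\log(U_j/U_1)\le(1+o(1))I'(\tau)(t_1-t_j)$. They are uniform order statistics, so they can be realized as $E_j/E_{n+1}$. This proves \eqref{pois}.

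\medskip
Passing to subsequences, assume that $\rho/\tau$ converges in $[0,\infty]$ and that $\tau\to\tau_0$. In each case below we show that
\begin{equation}\label{goal}
\sum_{j\ne1}e^{-\kappa(X_1-X_j)^T\hat y_1}\to0\quad\text{in probability},
\end{equation}
which implies $|\hat y_2-X_1|\to0$.

\emph{Case 1: $\lim\rho/\tau\le1$.} Here $D\le(1+o(1))\log n$, while $\sqrt{\log n}\le(1-\epsilon)(\sqrt D+\sqrt{\log q})$. Hence $\log n=O(\log q)$ and $\rho,\tau\to0$. It follows that
\[
J(\tau)=\big(\sqrt{\log n}-\sqrt D\big)^2+o(\log q)\le\{(1-\epsilon)^2+o(1)\}\log q.
\]
We have $\psi_0(t_1)=ne^{-J(\tau)}q^{o_P(1)}$. By Markov's inequality, $\sum_j\psi_0(t_j)\le nq^{o(1)}$ w.h.p. So $w_1\ge q^{-1+\epsilon}$ w.h.p. Since $\beta\ge c/\sqrt{\log q}$, Fact 2 gives $w_1-w_2\ge w_1/\log q$ w.h.p. Fact 1 then yields $|S|\le2\sqrt{w_1}$ and
\[
\kappa(X_1-X_j)^T\hat y_1\ge c\sqrt{qw_1}/\log q\gg\log n\qquad(j\ne1).
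\]

In the two remaining cases $\lim\rho/\tau>1$. Then $\beta\ge1+c$, because $I'(t)/t$ increases. The series $\sum_j(E_1/E_j)^{1+c}$ converges almost surely. Hence $1/(w_1-w_2)=O_P(1)$, and $\sum_{j>k}w_j\to0$ in probability for $k=\lfloor\log q\rfloor$.

\emph{Case 2: $\lim\rho/\tau>1$ and $\tau_0=0$.} Since $|S|\le1$ and $\kappa\ge q\tau\gg\log n$, \eqref{goal} follows from \eqref{gap}.

\emph{Case 3: $\lim\rho/\tau>1$ and $\tau_0>0$.} Now $\kappa\asymp q$. Write $X_j=t_jy_0+(1-t_j^2)^{1/2}\zeta_j$. Given the $t_j$, the $\zeta_j$ are independent and have $\nu$-Lipschitz log-densities on $\Omega_{q-1}$. By \eqref{tail} on that sphere, $X_i^TX_j=\tau_0^2+o_P(1)$ uniformly over distinct $i,j\le k$. Therefore, uniformly in $j\le k$,
\[
X_j^TS=\tau_0^2+(1-\tau_0^2)w_j+o_P(1),\qquad |S|^2=\tau_0^2+(1-\tau_0^2)\sum_{i\le k}w_i^2+o_P(1).
\]
The terms $2\le j\le k$ in \eqref{goal} thus have vanishing sum. Moreover, $\sum_iw_i^2\le w_1$ gives
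\[
X_1^T\hat y_1\ge|S|-o_P(1)\ge\tau_0+cw_1^2-o_P(1).
\]
For $j>k$ we have $|\hat y_1-v_j|\le2w_j/|S|=o_P(1)$ uniformly. The function $\kappa t-I(t)$ increases on $[0,\rho]$, so Lemma~\ref{marg}(a) gives
\[
\E\sum_{j=1}^ne^{\kappa X_j^Tv_j}\mathbf 1\{X_j^Tv_j\le\tau'\}\le ne^{\kappa\tau'-I(\tau')+o(q)}=e^{\kappa\tau_0+o(q)}.
\]
By Markov's inequality, the terms $j>k$ in \eqref{goal} sum to at most $\exp\{-cqw_1^2+o_P(q)\}$, which tends to zero. \qed

\subsection{Proof of Theorem~\ref{Tmix}}\label{Amix}

Take $\mu_j=e_j$, and let $V$ be their span. By exchangeability and Markov's inequality, it suffices to prove the assertion w.h.p.\ for $y_0=X_1$. Clip at Level $k$, omitting $X_1$ from the sample if $k=1$. Let $\tilde y_s$ be the path of $\tilde M$ from $y_0$. For $k=0,2$ this is the algorithm itself, and Step 5 treats $k=1$. Put $\delta=n^{-a/6}$, with $a$ as in \eqref{level}, and $T=\lceil\log^3n\rceil$. We write $y^{j}$ for the $j$th coordinate of $y$.

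\medskip\noindent\textbf{Step 1: the population map.} Let $Z_q(R)=\int_{\Omega_q}e^{Rx_1}d\sigma$. The identity $\int xe^{v^Tx}d\sigma=vZ_{q+2}(|v|)/(q+1)$ gives
\[
M(y)=\frac{y+\eta p(y)}{N(y)},\qquad \eta=\frac\nu\kappa,\qquad p(y)=\frac{\sum_{j\le K}G(y^j)e_j}{\sum_{j\le K}G(y^j)}.
\]
Here $N=|y+\eta p|$ and $G(u)=Z_{q+2}\big((\kappa^2+\nu^2+2\kappa\nu u)^{1/2}\big)$. Since $\eta\asymp1/D$, we have $c/\log n\le\eta\le C$.

We use $Z_q'/Z_q=\mathcal I_{(q+1)/2}/\mathcal I_{(q-1)/2}$ and the bounds of Amos (1974),
\[
\frac R{\alpha+1+\sqrt{R^2+(\alpha+1)^2}}\le\frac{\mathcal I_{\alpha+1}(R)}{\mathcal I_\alpha(R)}\le\frac R{\alpha+\sqrt{R^2+\alpha^2}}\qquad(\alpha\ge0,\ R>0).
\]
Because $\rho=2\kappa/(q+\sqrt{q^2+4\kappa^2})$ and $\nu=o(q)$, they give $(\log G)'=\theta+o(1)$ uniformly on $[-1,1]$. They also give $|m(y)|\ge c\kappa q^{-1/2}F(y)N(y)\ge n^{-o(1)}N(y)$.

Let $H(y)=\log(K^{-1}\sum_{j\le K}e^{\theta y^j})$. Let $p_*$ be its total gradient divided by $\theta$, and let $M_*(y)=[y+\eta p_*(y)]$. Then $p=p_*+o(1)$ in $C^1$. Convexity gives $\theta y^Tp_*\ge H(y)$, so
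\begin{equation}\label{N}
1+\eta\ge N(y)\ge1+\eta\{H(y)/\theta-o(1)\}.
\end{equation}
Fix $c_0<\theta/\sqrt K$ so small that $N\ge1/2$ on $\mathcal R=\{H\ge-c_0\}$. On $\mathcal R$, the second derivative of $M$ is at most $n^{o(1)}$. By Proposition~\ref{conc}, w.h.p.\ we have there
\begin{equation}\label{close}
\|\tilde M-M\|_{C^1}\le\delta,\qquad \max_i\|\tilde M-\tilde M^{(i)}\|_{C^0}\le\delta/\sqrt q,\qquad \|\tilde M-M_*\|_{C^1}=o(\eta).
\end{equation}

\medskip\noindent\textbf{Step 2: critical points and ascent.} The critical points of $H$ on $\Omega_q$ solve $y=\pm[p_*(y)]$. The negative sign forces $y=-\xi_0\notin\mathcal R$. With the positive sign, $y\in V$ and $y^je^{-\theta y^j}$ is the same for all $j\le K$. Thus either $y=\xi_0$, or the numbers $\theta y^j$ take the two values
\[
\alpha(u)=\frac u{1-e^{-u}}>1,\qquad \beta(u)=\frac u{e^u-1}<1
\]
for some $u>0$. If $l$ coordinates take the larger value, then $l\alpha^2+(K-l)\beta^2=\theta^2$. Both $\alpha$ and $\beta$ are positive and strictly convex. So the left side is strictly convex, equals $K$ at $u=0$, and tends to infinity. In particular there are finitely many critical points.

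If $\theta>\sqrt K$, there is exactly one root $u>0$ for $l=1$, and the derivative there is positive. Let $\xi_j$ be the resulting point with large coordinate $j$. Differentiating $\log\alpha-\alpha=\log\beta-\beta$ turns positivity of the derivative into
\begin{equation}\label{nd}
\frac{\alpha^2}{\alpha-1}>\frac{(K-1)\beta^2}{1-\beta}.
\end{equation}
At a critical point $y\in\mathcal R$, the Jacobian of $M_*$ on the tangent space is $(\mathrm{Id}+\eta|p_*|Q)/(1+\eta|p_*|)$. Here $Q$ is the restriction of the form $\sum_{j\le K}\theta y^j(v^j)^2$. For $v\perp\xi_1$, we have $(v^1)^2\le(\beta/\alpha)^2(K-1)\sum_{j=2}^K(v^j)^2$. So \eqref{nd} gives $0\le Q\le(1-c)\mathrm{Id}$ at $\xi_1$, and by symmetry at each $\xi_j$, $j\ge1$. If $\theta<\sqrt K$, the same bound holds at $\xi_0$.

For unit tangent vectors $v$ at $y$, the quantity $(|\nabla M_*(y)v|^2-1)/\eta$ is Lipschitz in $(y,v)$, uniformly in $\eta$ and $q$. By \eqref{close}, $\tilde M$ therefore contracts a cap of fixed radius about each of these stable points at rate $1-c\eta$. Its fixed point is within $o(1)$ of the center. We call these the \emph{attracting caps}.

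For $y'=M_*(y)$, we have $\eta p_*^T(y'-y)=(|y+\eta p_*|+1)(1-y^Ty')\ge|y'-y|^2/2$. Also $|y'-y|\ge c\eta|\grad H(y)|$. By convexity, any step $y^+=M_*(y)+o(\eta)$ from $y\in\mathcal R$ satisfies
\begin{equation}\label{asc}
H(y^+)-H(y)\ge c\eta|\grad H(y)|^2-o(\eta).
\end{equation}
The Riemannian gradient norm depends only on the projection of $y$ onto $V$. It is thus bounded below, uniformly in $q$, outside fixed neighborhoods of the critical points. All critical points in $\mathcal R$ have $H>0$. Hence a sequence of such steps that starts with $H=o(1)$ keeps $H\ge-o(1)$, and it satisfies $H\ge c$ at all times after $O(1/\eta)$ steps.

Under $\sigma$, the vector $\sqrt q(x^1,\dots,x^K)$ is asymptotically standard normal, and $f$ is bounded in $L^2(\sigma)$. Therefore w.h.p.\ the projection of $y_0$ onto $V$ has norm at most $(\log q)/\sqrt q$, and its two largest coordinates differ by at least $1/(\sqrt q\log q)$.

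Suppose $\theta<\sqrt K$. Then $y_0$ is within $o(1)$ of a unit vector orthogonal to $V$. The $M_*$-path of that vector has equal first $K$ coordinates, so by \eqref{asc} it enters any fixed neighborhood of $\xi_0$ in $O(1/\eta)$ steps. Over this time, errors grow by a factor $(1+C\eta)^{O(1/\eta)}=O(1)$. So $\tilde y_s$ enters the attracting cap of $\xi_0$. In Steps 3 and 4 we assume $\theta>\sqrt K$.

\medskip\noindent\textbf{Step 3: leaving the symmetric subspace.} The initial gap can be much smaller than the error $\delta$ in \eqref{close}, so we first use symmetry. Let $U=\{v\in V:\sum_jv^j=0\}$, with orthogonal projection $\Pi$. Define
\[
x_0=[(\mathrm{Id}-\Pi)y_0],\qquad x_{s+1}=[(\mathrm{Id}-\Pi)\tilde m(x_s)].
\]
Let $\mathcal G$ record each observation up to a permutation of its first $K$ coordinates. The sequence $x_s$ is $\mathcal G$-measurable. Given $\mathcal G$, the vectors $\Pi X_i$ are independent and centered. Their norms are $\mathcal G$-measurable, and w.h.p.\ all are at most $C\sqrt{(\log n)/q}$. Hence w.h.p., for all $s$,
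\[
\E\{|\Pi\tilde m(x_s)|^2\mid\mathcal G\}\le C\log n\cdot\frac Wn\,\tilde F(x_s)\le n^{-a+o(1)}/q.
\]
By Chebyshev's inequality and a union bound, w.h.p.\ $|\Pi\tilde m(x_s)|\le n^{-a/3}/\sqrt q$ for all $s\le T$. Induction with \eqref{asc} then gives $H(x_s)\ge-o(1)$ and $|\tilde M(x_s)-x_{s+1}|\le\delta/\sqrt q$ for $s\le T$.

On $U^\perp$, the vector $p$ is the constant $\xi_0/\sqrt K$. So $\nabla M(x_s)$ preserves $U^\perp$ and has norm at most $1/N(x_s)$ there. On $U$ it is multiplication by
\[
\lambda_s=\frac{1+\eta(\theta+o(1))/K}{N(x_s)}\ge\frac{1+\eta(\theta+o(1))/K}{1+\eta/\sqrt K}\ge1+c\eta.
\]
In particular $\|\nabla M(x_s)\|=\lambda_s$. Put $d_s=\tilde y_s-x_s$ and $L_s=\lambda_0\cdots\lambda_{s-1}$. While $|d_s|\le\sqrt\delta$,
\[
|d_{s+1}-\nabla M(x_s)d_s|\le n^{o(1)}\sqrt\delta\,|d_s|+\delta/\sqrt q.
\]
Also $d_0=\Pi y_0+O(q^{-1}\log^2q)$. Divide by $L_{s+1}$ and sum over at most $T$ steps. This gives
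\[
|d_s/L_s-\Pi y_0|=o\big(1/(\sqrt q\log q)\big)
\]
up to and including the first time $s_1$ at which $|d_s|>\sqrt\delta$. The growth of $L_s$ forces $s_1=O(\eta^{-1}\log q)=o(T)$.

Differences among the first $K$ coordinates are the same for $\tilde y_s$ and $d_s$. So at time $s_1$, coordinate $j(y_0)$ exceeds the other $K-1$ by at least $c\sqrt\delta/\log^2q\ge\delta^{2/3}$. Relabel so that $j(y_0)=1$.

\medskip\noindent\textbf{Step 4: reaching the correct mode.} For $2\le j\le K$, put $g_j=y^1-y^j$. One step of $\tilde M$ replaces a positive $g_j$ by
\begin{equation}\label{g}
\frac{g_j}{N(y)}\Big(1+\eta\,\frac{p^1-p^j}{y^1-y^j}\Big)+O(\delta).
\end{equation}
The quotient is positive because $G$ increases. While $g_j\ge\delta^{3/4}$, the error is $o(\eta)g_j$, so a step multiplies $g_j$ by at least $e^{-C\eta}$.

Let $r$ be a small constant, and suppose that $y$ has all gaps at least $\delta^{3/4}$ and lies within $r$ of a critical point $y_*$. Then $y_*^1$ is a largest coordinate of $y_*$, so $\theta y_*^1>1$ by Step 2. If $y_*^j<y_*^1$, then $g_j\ge c$. If $y_*^j=y_*^1$, the multiplier in \eqref{g} is at least
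\[
\frac{1+\eta|p_*(y_*)|\theta y_*^1}{1+\eta|p_*(y_*)|}-\eta\,(Cr+o(1))\ge1+c\eta.
\]
The second alternative occurs for some $j$ unless $y_*=\xi_1$.

Fix a much smaller constant $r'$. A \emph{visit} begins when the path comes within $r'$ of a critical point, and ends when it next leaves the cap of radius $r$ about that point. Between visits, $H$ gains at least $c\eta$ per step.

A completed visit raises $H$ by at least a constant. Indeed, $\tilde M$ is Lipschitz and moves the critical point by $o(1)$. So the last steps of the visit start at distances between $cr$ and $r$ from that point and have total length at least $r/2$. Each has length $O(\eta)$, so by \eqref{asc} they gain a constant that does not depend on $r'$. The earlier part of the visit loses at most $Cr'+o(1)$.

Since $H$ is bounded, there are $O(1)$ visits and $O(1/\eta)$ steps outside visits. By induction the gaps stay above $c\delta^{2/3}\ge\delta^{3/4}$. A visit to any point other than $\xi_1$ ends within $O(\eta^{-1}\log n)$ steps, because some gap grows geometrically. Hence the path enters the attracting cap of $\xi_1$ by time $O(\log^2n)$.

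For either range of $\theta$, the path $\tilde y_s$ thus has the asserted limit. After time $T$ it stays within $1/n$ of $\tilde y_T$.

\medskip\noindent\textbf{Step 5: removing the clipping when $k=1$.} We must show that $X_i^T\tilde y_s<\bar t$ for all $i\ge2$ and all $s$. Deleting $X_i$ may change the unstable coordinates appreciably. We therefore prescribe those coordinates and take a union bound over their possible paths.

Write $\tilde y_s=u_s+z_s$, with $u_s\in V$ and $z_s\perp V$, and put $N_s=N(\tilde y_s)$. Then $|z_{s+1}-z_s/N_s|\le\delta$. By \eqref{N} and Step 2, $N_s\ge1-o(\eta)$ always, and $N_s\ge1+c\eta$ after $O(1/\eta)$ steps. Hence products of consecutive $1/N_s$ are bounded, and $\sum_{s\le T}\eta|z_s|\le C$. Moreover, for $s\le T$, the component of $z_s$ orthogonal to $V'=V+\mathbb Ry_0$ has norm at most $CT\delta$.

For $v\perp V$, the derivative of $p([y])$ at $\tilde y_s$ in the direction $v$ has norm at most $C|z_s^Tv|$. So $\nabla M(\tilde y_s)$ has norm at most $(1+C\eta|z_s|)/N_s$ on $V^\perp$. Products of these numbers over subintervals of $[0,T]$ are bounded.

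Let $P^\perp$ be the projection onto $V^\perp$. For each $i\ge2$ and each sequence $u'_0,\dots,u'_T$ in a fixed $n^{-2}$-net of the unit ball of $V$, define
\[
z_0'=z_0,\qquad z'_{s+1}=P^\perp\tilde M^{(i)}(u_s'+z_s').
\]
Let $z''_s$ be the component of $z'_s$ orthogonal to $V'$. It is independent of $X_i$, and there are at most $e^{CT\log n}$ sequences. By \eqref{tail}, w.h.p.
\[
|X_i^Tz_s''|\le|z_s''|/\sqrt{q\delta}
\]
for all $i$, all $s\le T$ and all sequences, since each inequality fails with probability at most $n^{o(1)}e^{-1/(4\delta)}$.

Now choose the sequence nearest to $u_0,\dots,u_T$. By \eqref{close} and the bound on products, induction gives $|z_s'-z_s|\le CT\delta/\sqrt q=o(q^{-1/2})$. Therefore $|z_s''|\le CT\delta$ and $X_i^Tz''_s=o(q^{-1/2})$.

Finally, $V'$ has dimension at most $K+1$ and is independent of $X_2,\dots,X_n$. Since $\tau_1\ge(1+c)\tau$, a finite net and \eqref{tail} show that w.h.p.\ the projection of every such $X_i$ onto $V'$ has norm at most $\tau_1$. Altogether, $X_i^T\tilde y_s\le\tau_1+o(q^{-1/2})<\bar t$ for all $i\ge2$ and all $s$. The clipped path is thus the path of (V1). \qed

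\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

D. E. Amos. Computation of modified Bessel functions and their ratios. \emph{Mathematics of Computation}, 28, 1974.

E. Arias-Castro, D. Mason, and B. Pelletier. On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. \emph{Journal of Machine Learning Research}, 17, 2016.

M. Azizyan, Y.-C. Chen, A. Singh, and L. Wasserman. Risk bounds for mode clustering. arXiv:1505.00482, 2015.

K. Balasubramanian and Z. Shi. Intrinsic associative memory on Riemannian manifolds: curvature, capacity, and emergent modes. arXiv:2609.35948, 2026.

G. Biroli and M. M\'ezard. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28, 2018.

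Y. Chen, Y. Chi, J. Fan, and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. \emph{Mathematical Programming}, 176, 2019.

Y.-C. Chen, C. R. Genovese, and L. Wasserman. A comprehensive approach to mode clustering. \emph{Electronic Journal of Statistics}, 10, 2016.

B. Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Physical Review B}, 24, 1981.

N. El Karoui and H.-T. Wu. Graph connection Laplacian methods can be made robust to noise. \emph{Annals of Statistics}, 44, 2016.

E. Garc\'ia-Portugu\'es. Exact risk improvement of bandwidth selectors for kernel density estimation with directional data. \emph{Electronic Journal of Statistics}, 7, 2013.

G. Iatropoulos, J. Brea, and W. Gerstner. Kernel memory networks: a unifying framework for memory modeling. arXiv:2208.09416, 2022.

E. L. Ionides. Truncated importance sampling. \emph{Journal of Computational and Graphical Statistics}, 17, 2008.

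C. Lucibello and M. M\'ezard. Exponential capacity of dense associative memories. \emph{Physical Review Letters}, 132, 2024. arXiv:2304.14964.

C. Ma, K. Wang, Y. Chi, and Y. Chen. Implicit regularization in nonconvex statistical estimation. \emph{Foundations of Computational Mathematics}, 20, 2020.

S. Oba, K. Kato, and S. Ishii. Multi-scale clustering for gene expression profiling data. In \emph{IEEE Symposium on Bioinformatics and Bioengineering}, 2005.

H. Ramsauer et al. Hopfield networks is all you need. In \emph{International Conference on Learning Representations}, 2021.

Y. Zhang and Y.-C. Chen. Kernel smoothing, mean shift, and their learning theory with directional data. \emph{Journal of Machine Learning Research}, 22, 2021. arXiv:2010.13523.

\endgroup
\end{document}
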